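# Disjoint Observed Paths as a Canonical Form for Reversible Boolean Networks: A Sharp Factor of 7/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weiss and Margaliot showed that a Boolean network (BN) is observable if its dependency graph splits into disjoint observed paths. We ask how far this condition is from necessary when a change of coordinates is allowed. For linear systems there is no gap: $m$ outputs yield at most $m$ paths. Consider a reversible BN without inputs that has $n$ state-variables and is observable from $m$ Boolean outputs. We prove that in suitable coordinates, with new outputs but no new state-variables, it splits into at most $7m/4+O(\log n)$ observed paths. The factor $7/4$ is optimal: some such BNs need $(7/4-o(1))m$ paths as $n/m\to\infty$. Without reversibility, or with a control input, two outputs may give observability while every choice of coordinates needs $n$ paths.

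## I. Introduction

A Boolean network (BN) updates finitely many binary state-variables (SVs) in discrete time. BNs serve as models of gene regulation and of sequential circuits. A BN is *reversible* if its transition map is a bijection, as in counters, nonsingular feedback shift registers and many stream ciphers.

When only a few quantities can be measured, the state must be recovered by an observer. Weiss and Margaliot [1] found a structure that makes this immediate. If the dependency graph splits into *disjoint observed paths*, that is, shift registers whose last cells are measured, then the initial state can be read from the outputs bit by bit. This condition is also necessary for conjunctive BNs [2], but not in general.

Observability does not depend on the coordinates, whereas the dependency graph does. For linear systems this explains the whole gap: an observable system with $m$ outputs consists of at most $m$ observed paths in Luenberger's canonical coordinates [3]. This suggests a question. *If a BN is observable from $m$ outputs, how many observed paths does it need in the best coordinates?*

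Earlier work bounds the number of measured nodes in fixed coordinates [4], constructs outputs that give observability [5], and changes coordinates to isolate the unobservable part [6]. The effect of coordinates on the dependency graph is studied in [7], and shift-register encodings of a given machine in [8]. We know of no earlier bound on the number of paths in terms of $m$.

For reversible BNs the question amounts to partitioning a product of de Bruijn graphs into cycles of prescribed lengths. The closest results treat cycles of one common length [9], or complete digraphs [10], which correspond to registers of length two.

Here we show that for reversible BNs without inputs the worst-case answer is $(7/4+o(1))m$ whenever $\log n\ll m\ll n$. The upper bound first allows cycles to be used with negative multiplicities, and then cancels the negative terms. This plan comes from design theory [11], as does the use of random algebraic structures [12]. The main work is to keep the multiplicities polynomial in $n$. The result is an existence theorem, and we do not claim that the coordinates can be computed efficiently.

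Section II fixes the terminology, and Section III contains the results and proofs.

## II. Preliminaries

### A. Boolean Networks and Observability

Let $S:=\{0,1\}$, identified with $\mathbb F_2$, and let $[i,j]:=\{i,\dots,j\}$. Logarithms are to base two. A BN with $n\ge2$ SVs and $m\ge1$ outputs is
$$X(k+1)=f(X(k)),\qquad Y(k)=h(X(k)),\tag{1}$$
where $f:S^n\to S^n$ and $h:S^n\to S^m$. It is *observable* if different initial states give different output sequences. In that case a state with $f^p(x)=x$ is determined by its first $p$ outputs, so
$$|\{x:f^p(x)=x\}|\le 2^{mp}.\tag{2}$$

### B. Dependency Graph and Observed Paths

The *dependency graph* has an arc $X_i\to X_j$ if the update of $X_j$ depends on $X_i$. An *observed path* is a sequence of nodes in which only the last is measured, and each of the others is the only in-neighbor of its successor. The nodes split into disjoint observed paths exactly when Properties $P_1$ and $P_2$ of [1] hold (see [2]).

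**Definition 1.** Let $\rho(f)$ be the least number of disjoint observed paths that cover the dependency graph of $T\circ f\circ T^{-1}$, over all bijections $T$ of $S^n$ and all choices of measured nodes.

Each step along an observed path copies or negates a bit. Hence paths of lengths $L_1,\dots,L_R$ are achievable iff there are functions $y_1,\dots,y_R:S^n\to S$ for which
$$x\mapsto\big(y_i(f^t(x))\big)_{i\in[1,R],\ 0\le t<L_i}\tag{3}$$
is a bijection of $S^n$.

### C. Register Banks

A *bank* $B$ is a list of registers of lengths $L_1,\dots,L_a$, with total length $b\le n$ and largest length $L$. A *state* of $B$ assigns a string of $L_i$ bits to register $i$.

A *word* is a binary array with one row per register, and its length is its number of columns. Its *window* at $t$ is the state formed by the entries $t,\dots,t+L_i-1$ of each row $i$. Cyclic words are the same as closed walks through the states of $B$. Two closed walks with a common state can be spliced into one.

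The *count vector* $[X]$ of a cyclic word $X$ records how often each state occurs as a window. For a non-cyclic word we count only those $t$ for which all of the columns $t,\dots,t+L-1$ exist. The *mass* of a vector is the sum of its entries. We write $\mathbf 1_B$ for the all-ones vector, and $\mathbf e$ for the unit vector at the zero state. Words and states of a sub-bank are extended to $B$ by zeros.

## III. Main Results

### A. An Upper Bound on the Number of Observed Paths

**Theorem 1.** *There is an absolute constant $C$ such that every reversible and observable BN (1) satisfies*
$$\rho(f)\le \tfrac74m+C\log n .$$

The proof needs two more definitions and five lemmas. Put $N:=2n$ and $\Lambda:=25N^2$, and let $\theta$ be the least power of two with $\theta\ge2\Lambda$. *Polynomial* means at most $n^{O(1)}$, with an absolute implied constant unless stated otherwise.

**Lemma 1.** *Suppose that each cycle of $f$ is assigned a cyclic word of the same length, and that the count vectors sum to $2^{n-b}\mathbf 1_B$. Then $\rho(f)\le a+n-b$.*

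*Proof.* Write each word along its cycle, and let $y_i(x)$ be the entry of row $i$ at $x$. Each window occurs at exactly $2^{n-b}$ states of the BN. Number these states using $n-b$ further bits, each forming a path of length one. Then (3) is a bijection. $\square$

**Definition 2.** A *family* of dimension $j$ is a cyclic word whose entries are affine functions on $S^j$. It stands for the $2^j$ words obtained by evaluation, and its count vector is the sum of theirs. Each window is an affine map, and the *congestion* of the family is the largest size of a fiber of these maps. A *$p$-combination* is a sum of terms $\pm[F]$, with each $F$ a family of length $p$. Its *cost* is the sum of the congestions of its terms.

The entries of a $p$-combination of cost $K$ are at most $pK$ in absolute value. Part (a) of the next lemma is known (see, e.g., [13]).

**Lemma 2.** *Let $p\ge L$.*

(a) *There is a family of length $p$, dimension $b$ and congestion $1$. We call it* perfect*. Its count vector is $p\mathbf 1_B$.*

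(b) *If $F$ has length $p$ and congestion $K$, then for some integer $t\le2pK$ the vector $tp\mathbf 1_B-[F]$ is a sum of count vectors of cyclic words of length $p$.*

*Proof.* (a) By taking products, it suffices to treat one register. We need an $L\times p$ matrix in which any $L$ cyclically consecutive columns are independent. Use induction on $p$. The cases $L=0$ and $L=p$ are trivial. If $2L\le p$, take a matrix for $(L,p-L)$ and prepend a copy of its first $L$ columns. If $2L>p$, take the dual of the code just obtained for $(p-L,p)$. This works because the complement of an information set is an information set of the dual code.

(b) Let $F$ have dimension $j$, and let $t$ be the power of two with $pK<t\le2pK$. Add to $F$ a uniformly random linear family in $j':=b+\log t-j$ new variables. The image of a window of $F$ has codimension at most $j'-\log(t/K)$. So the new window fails to be onto with probability at most $K/t<1/p$. Hence some outcome makes all windows onto. That family contains $F$ and has count vector $tp\mathbf 1_B$. $\square$

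**Definition 3.** A *symbol* is a uniformly random linear form on $S^j$, and different symbols are independent. In a *random word* or *random family*, each entry is a symbol plus an arbitrary constant, and no symbol occurs in two rows. *Fresh* entries carry new, pairwise different symbols.

Fix $s\ge1$ and put $s_i:=\min\{s,L_i\}$. A random word is *$s$-spread* if every window has at least $s_i$ different symbols in each row $i$. It is *rich* if any $L_i$ entries of row $i$, consecutive or not, include at least $s_i$ different symbols.

Replacing entries by fresh ones preserves both properties. A rich word with at least $L$ columns stays rich when fresh columns are appended.

**Lemma 3.** *Let $L\le\ell,d\le\Lambda$, and suppose that*
$$\max\{\ell,d\}\ge2L-1,\qquad\text{or}\qquad d\ne\ell\ \text{ and }\ \ell+d\ge3L-2.\tag{4}$$
*Let $X$ be an $s$-spread random family of length at most $\Lambda$ and dimension $j\le\sum_is_i+\log\theta$. Then*
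$$[X]=r\mathbf e+D_\ell+D_d,$$
*where $r$ is an integer with $|r|<\ell$, $D_\ell$ is an $\ell$-combination, and $D_d$ is a $d$-combination of mass zero. Their costs and the congestion of $X$ have polynomial expectation.*

*Proof.* The kernel of a window of a spread family of dimension at most $j$ has expected size at most $1+\theta$. It therefore suffices to use polynomially many spread families, chosen without regard to the values of the symbols. Write $\equiv$ for equality up to such terms $D_\ell+D_d$. Put $w:=L-1$, $\ell_-:=\min\{\ell,d\}$ and $\ell_+:=\max\{\ell,d\}$.

*Step 1: from spread words to rich words.* Let $U$ be a non-cyclic spread word whose successive windows read the sets of cells $I_1,\dots,I_q$. Fix a fresh word of the same shape. Let $U_I$ agree with $U$ on $I$ and with the fresh word elsewhere. Then
$$[U]=\sum_{t=1}^q[U_{I_t}]-\sum_{t=1}^{q-1}[U_{I_t\cap I_{t+1}}].\tag{5}$$
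Indeed, window $u$ of $U_I$ depends only on $I\cap I_u$. The set $I_t\cap I_{t+1}\cap I_u$ equals $I_{t+1}\cap I_u$ for $t\ge u$, and $I_t\cap I_u$ for $t<u$. So the contributions of window $u$ telescope. All words on the right of (5) are rich.

*Step 2: double differences.* In this step assume that $\ell_+\le2w$. Then (4) gives $\ell_-<\ell_+$ and $3w<\ell_-+\ell_+$.

For $g\in[1,w]$, consider a non-cyclic word with columns $-w,\dots,w-g$, in which the columns $-g$ and $0$ each have two versions. The vector
$$[U^{00}]-[U^{01}]-[U^{10}]+[U^{11}]$$
is a *double difference of gap $g$*. It is called rich if all four words are rich.

Suppose that it is rich, that $p\in\{\ell_-,\ell_+\}$, and that $2w+1-g\le p$. We *close it with length $p$* by appending the same fresh columns to the four words and reading them cyclically. In the alternating sum of these four families, only windows that span both variable columns survive. Since $L\le p$, such a window spans them in exactly one of the two possible orders.

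Thus the alternating sum, which has mass zero, equals the given double difference plus a *partner* of gap $p-g$, read from the cyclic words. The partner is absent if $p-g>w$. Otherwise it is spread, and it is rich if it has at most $p$ columns.

We claim that every rich double difference of gap $g\ge2w+1-\ell_+$ is $\equiv0$. Close it with length $\ell_+$. If $g<\ell_+-w$, there is no partner and we are done. Otherwise the partner has gap in $[\ell_+-w,w]$, so it has at most $3w+1-\ell_+\le\ell_-$ columns. It is therefore rich, and we close it with length $\ell_-$. The new partner has gap
$$g'=g-(\ell_+-\ell_-)\ \ge\ \ell_--w\ \ge\ 2w+1-\ell_+ .$$

If $g'\ge\ell_+-w$, the new partner has at most $\ell_-$ columns and is rich, so we repeat with this smaller gap. If $g'<\ell_+-w$, then (5) writes it as a signed sum of fewer than $2L$ rich double differences of gap $g'$. Each of these closes with length $\ell_+$ and has no partner. The process uses $O(L)$ families, and the claim follows.

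*Step 3: changing one column.* Let $U,U'$ be spread words with columns $-w,\dots,w$ that differ only in column $0$. We show that $[U]\equiv[U']$. By (5), we may assume that both are rich. If $\ell_+\ge2w+1$, pad both with the same fresh columns to cyclic words of length $\ell_+$. Their count vectors differ by $[U]-[U']$, as required.

Now let $\ell_+\le2w$. For each $g\in[\ell_+-w,w]$ in turn, overwrite column $-g$ of both words with a copy of column $\ell_+-g$. This changes $[U]-[U']$ by a double difference of gap $g$. Its columns have indices at most $w-g\le2w-\ell_+<\ell_+-w$, so it never contains both a column and its copy. Hence it is rich, and it is $\equiv0$ by Step 2. After all the overwriting, $[U]-[U']$ is the difference of the count vectors of the two cyclic words formed by the last $\ell_+$ columns. These words are rich.

*Step 4: reducing the dimension.* By Step 3, the columns of a spread family of length $q\ge2L-1$ can be replaced by fresh ones, one at a time. So all spread families of length $q$ and dimension $j$ are equivalent. Let $G(q,j)$ denote the count vector of any of them.

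Let $Z$ be a spread family of any length $p$. Let $Z'$ have length $q\ge2L-1$, begin with the first $w$ columns of the periodic extension of $Z$, and be fresh elsewhere. Both $Z'$ and the concatenation $ZZ'$ are spread, and $[Z]+[Z']=[ZZ']$. Hence
$$[Z]\equiv G(p+q,j)-G(q,j).\tag{6}$$
A fresh $Z$ of length $\ell$ gives $G(q+\ell,j)\equiv G(q,j)$. A fresh $Z$ of length $q$ gives $2G(q,j)\equiv G(2q,j)$. Splitting $S^j$ into two parallel hyperplanes now yields
$$G(q,j)\equiv2G(q,j-1)\equiv G(2q,j-1).$$
Iterate this, each time reducing the length modulo $\ell$ into $[2L-1,2L-2+\ell]$. After polynomially many operations we reach dimension zero, where $G(q,0)\equiv q\mathbf e$. Finally, apply (6) to $Z=X$ and use $\ell\mathbf e\equiv0$. $\square$

With a single cycle length $\ell$, Lemma 3 only allows registers of length up to $\lceil\ell/2\rceil$. Call such registers *short*. For the all-ones vector we can allow longer ones.

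**Lemma 4.** *Let $\ell<\Lambda$ and $L\le\lceil2\ell/3\rceil$. Suppose that the length of each register that is not short is the sum of the lengths of two short registers of $B$. Then $\theta\mathbf 1_B=r\mathbf e+D_\ell$, where $|r|<\ell$ and $D_\ell$ is an $\ell$-combination of polynomial cost.*

*Proof.* Here $\equiv$ denotes equality up to an $\ell$-combination of polynomial cost. By Lemma 2(a), $\ell\mathbf 1_{B'}\equiv0$ for every sub-bank $B'$.

Let $B'$ consist of short registers, with total length $b'$. Take a fresh family of length $\ell+1$ and dimension $b'+\log\theta$. With probability at least $1/2$ all its windows are onto, and then its count vector is $(\ell+1)\theta\mathbf 1_{B'}$. Lemma 3 with $d=\ell$ shows that $\theta\mathbf 1_{B'}$ is equivalent to a multiple of $\mathbf e$. Comparing masses modulo $\ell$ gives
$$\theta\mathbf 1_{B'}\equiv\theta r'\mathbf e\quad\text{for some }r'\in[0,\ell-1].\tag{7}$$

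We next prove (7) for a single register that is not short. Let its length be $w+1$, so that $3w<2\ell$, and let $\mathbf e'$ be the unit vector at its all-ones state. For $I\subseteq J\subseteq\mathbb Z_\ell$ put
$$W(I,J):=\sum_{H\subseteq I}(-1)^{|H|}\,[\chi_{J\setminus H}],$$
where $\chi$ denotes the indicator word of length $\ell$. We claim that
$$2(\mathbf e'-\mathbf e)=2W(\{0\},[0,w])-\sum_{\substack{0\le i<j\le w\\ j-i\ge\ell-w}}W(\{0,i,j\},[0,i]\cup[j,w]).\tag{8}$$

For $P\subseteq[0,w]$, the *$P$-moment* of a vector is the sum of its entries over the states that equal $1$ on $P$. These moments determine the vector. The $P$-moment of $W(I,J)$ is the number of $t\in\mathbb Z_\ell$ with $I\subseteq P+t\subseteq J$. For $P=\emptyset$, both sides of (8) have moment zero.

For $P\ne\emptyset$, let $\nu$ count the jumps of size at least $\ell-w$ between cyclically consecutive elements of $P\subseteq\mathbb Z_\ell$. Then $\nu\ge1$ because $P\subseteq[0,w]$, and $\nu\le2$ because $3(\ell-w)>\ell$. The right side of (8) has moment $2\nu-\nu(\nu-1)=2$, and so does the left side. This proves (8).

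Choose a pair $B'$ of short registers with lengths $u$ and $w+1-u$. Let $z$ run over a perfect family of length $\ell$ for the long register. For a fixed cyclic word $y$ of length $\ell$, write
$$y_tz_t,\qquad(1-y_t)z_t,\qquad(1-y_{t+u})z_{t+u}$$
in column $t$ of the long register and of the two short ones, respectively. A window of this family determines $z_t,\dots,z_{t+w}$, so the congestion is $1$.

The count vector of this family is a linear function of $[y]$. That function sends $\mathbf e'$ to the all-ones vector of the long register, and $\mathbf e$ to $\mathbf 1_{B'}$. By (8), twice the difference of these two vectors is $\equiv0$. Since $\theta$ is even, (7) holds for the long register too.

Now remove all the short registers at once, and then the others one at a time. Let $B'$ be the part being removed and $B''$ the part that remains. The families used in (7) for $B'$ do not involve $B''$. Taking their products with a perfect family of $B''$ preserves congestion and gives $\theta\mathbf 1_{B'\cup B''}\equiv\theta r'\mathbf 1_{B''}$. Reduce the accumulated coefficient modulo $\theta\ell$ after each removal. There are at most $n$ removals, so the total cost is polynomial. $\square$

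The last lemma assembles long cycles.

**Lemma 5.** *Let $W_1,\dots,W_A$ and $W'_1,\dots,W'_{A'}$ be closed walks, with $|A-A'|\le N$. Suppose that there are states $x_1,x_2,\dots$ such that $W_i$ and $W'_i$ pass through $x_i$ and $x_{i+1}$. Suppose also that each $W_i$ has length $N$ or $2N+1$, and each $W'_i$ has length $N+1$. Then the walks can be spliced into closed walks of any prescribed lengths that are all at least $\Lambda$ and have the correct sum.*

*Proof.* Let $\varphi(t)$ be the total length of $W_1,\dots,W_t$, continued with increments $N$ for $t>A$. Then $\varphi(t)\equiv-t\pmod{N+1}$.

For a partial sum $P$ of the prescribed lengths, let $\tau$ be the largest integer with $\varphi(\tau)+(N+1)\tau\le P$. Choose $\alpha\in[\tau,\tau+N]$ with $\alpha\equiv-P\pmod{N+1}$, and put $\alpha':=(P-\varphi(\alpha))/(N+1)$. For the empty sum and the full sum use $(\alpha,\alpha')=(0,0)$ and $(A,A')$ instead. In every case, $\alpha$ and $\alpha'$ are within $2N$ of $\tau$.

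Cut the two sequences after positions $\alpha$ and $\alpha'$, respectively. Successive values of $\tau$ differ by at least $\Lambda/(3N+2)-1>4N$. Hence the two segments between successive cuts share an index, and their walks can be spliced into one walk of the required length. $\square$

*Proof of Thm. 1.* We construct the words required by Lemma 1. Two constants are used: $C_1$ is large, and $C_2$ is large compared with $C_1$.

*Step 1: classes.* Call a cycle of $f$ *long* if its length is at least $\Lambda$, and let $M$ be the total length of the long cycles. Group the other cycles into classes by length. Add a *spare class* of $\lfloor M/\Lambda\rfloor$ walks of length $N+1$, which will be spliced into the long cycles.

A class of length $p$ has at most $2^{mp}$ members. This follows from (2), and is trivial for the spare class. Let the *main class* be a largest class, with $\gamma$ members of length $\ell$. Let the *second class* be a largest remaining class, with $\gamma'$ members of length $d$. Counting states gives $\gamma\ge2^n/\Lambda^2$. If the main class is not the spare class, then at most $\Lambda^2\gamma'$ states lie outside it.

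*Step 2: the bank.* Put $b:=n-\lceil C_2\log n\rceil$ and $\lambda:=2^{n-b}$. We may assume that $b\ge1$, since $\rho(f)\le n$. For large $C_2$ we have $\theta\mid\lambda$ and $2^b\le\gamma$, so $b\le m\ell$. Define $b_1$ and $a_1$ as follows.

- *Case 1:* the main class is the spare class. Put $b_1:=b$ and $a_1:=m$.
- *Case 2:* it is not, and $\gamma'\le n^{C_1}2^{\lceil b/2\rceil}$. Put $b_1:=\lceil b/2\rceil$ and $a_1:=m$.
- *Case 3:* neither case applies. Put
$$b_1:=\min\{b,\lfloor\log(\gamma'/n^{C_1})\rfloor\},\qquad a_1:=\max\Big\{m,\Big\lceil\frac{3b_1}{\ell+\min\{\ell,d\}}\Big\rceil\Big\}.$$

In all cases $b_1\ge b/2$. Put $a_2:=\lceil3(b-b_1)/(2\ell)\rceil$ and $Q_1:=2^{b_1}$.

To form $B_1$, divide $b_1$ cells as evenly as possible among $a_1$ registers. For each of the at most two resulting lengths, split one register into two nearly equal halves. Discard empty registers. Form $B_2$ in the same way from $b-b_1$ and $a_2$. Then $B:=B_1\cup B_2$ satisfies the hypothesis of Lemma 4.

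From now on, $L$ and $L_i$ refer to $B_1$. In Cases 1 and 2 we have $L\le\lceil\ell/2\rceil$, so Lemma 3 applies to $B_1$ with both lengths equal to $\ell$. In Case 3 we have $b_1\le m\min\{\ell,d\}$, so $L\le\min\{\ell,d\}$. Also $L\le\lceil(\ell+d)/3\rceil$, and $d=\ell$ is possible only if both equal $N+1$. Thus Lemma 3 applies with $\ell$ and $d$.

Discard the spare class unless it is the main class, or is the second class in Case 3. Let $\sigma$ be the number of spare walks kept.

*Step 3: words outside the main class.* All these words are placed in $B_1$. Consider a class of length $p$ other than the main class.

If $p\ge L$, use perfect families in groups of $\ell$ until fewer than $\ell Q_1$ members remain. If $p<L$, then $\sum_i\min\{p,L_i\}\ge a_1p\ge mp$, and we use no perfect families. In either case, expand the number of remaining members in binary, and take one fresh family of length $p$ for each nonzero digit. Lemma 3 applies to these families with $s=p$.

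If $M>0$, we also build two chains. Let $j:=b_1+\log\theta$, and let $z$ be a fresh non-cyclic word of $n$ columns on $S^j$. For $v\in S^j$ and a unit vector $\epsilon$, the *link* $(v,\epsilon)$ is the cyclic word $z(v)z(v+\epsilon)$. Its *anchor* is its window at $0$.

List the links with $v$ running through the cyclic reflected Gray code. For each $v$, put last the link that leads to the next $v$. Call this list a *lap*, and repeat it periodically. Every link passes through its own anchor and that of the next link. This is the first chain. The second chain is the same, with one fresh column appended to the links.

Use the first $A$ links of the first chain and the first $A'$ links of the second, where
$$NA+(N+1)A'=M-(N+1)\sigma,\qquad|A-A'|\le N.$$
Such integers exist, and $M\ge\Lambda$ gives $A,A'\ge M/(4N)$.

For fixed $\epsilon$, the links in one lap of either chain form an $L$-spread family whose linear part does not depend on $\epsilon$. With probability at least $1/2$, all windows of these families are onto. In that event every lap has count vector a multiple of $\mathbf 1_{B_1}$, and has each state of $B_1$ as an anchor $\theta j$ times. Collect the laps of each chain in groups of $\ell$. An initial segment of the Gray code is a disjoint union of at most $j$ subcubes, so the links left over form polynomially many $L$-spread families.

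Let $X$ range over these leftover families and the fresh families above. By Lemma 3 and Markov's inequality, there is an outcome in which the words chosen so far have total count vector
$$\ell t\mathbf 1_{B_1}+\sum_X[X]=\ell t\mathbf 1_{B_1}+r\mathbf e+D_\ell+D_d\tag{9}$$
for some integer $t\ge0$. Here $|r|$, the two costs, and the total congestion of the families $X$ are at most a polynomial $K$ that does not depend on $C_1$ or $C_2$. In Cases 1 and 2 we absorb $D_d$ into $D_\ell$. If $b_1<b$, then $\gamma'\le2n^{C_1}Q_1$, so Step 1 gives $t\le2\Lambda^2n^{C_1}$.

*Step 4: removing $D_d$ in Case 3.* The second class contains at least $n^{C_1}-\ell\ge2dK$ perfect families. For each positive term $[F]$ of $D_d$, use Lemma 2(b) to exchange some of them for words whose total count vector is smaller by $[F]$. For each negative term, add the words of that family. This subtracts $D_d$ from (9). The number of words in the second class is unchanged, because $D_d$ has mass zero.

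*Step 5: the main class.* Let $\Phi$ be $\lambda\mathbf 1_B$ minus the count vectors of all words chosen so far. Its mass is $\ell\gamma$. Reduce $\lambda/\theta$ modulo $\ell$ and apply Lemma 4. This gives
$$\Phi=\ell u\mathbf 1_B+r'\mathbf e+D',$$
where $u$ is an integer and $D'$ is an $\ell$-combination. The term $\ell t\mathbf 1_{B_1}$ is included in the first summand if $b_1=b$, and in $D'$ otherwise.

Comparing masses shows that $\ell\mid r'$, so $r'\mathbf e$ can be included in $D'$ as well. The cost of $D'$ is then at most a polynomial $K'$ that depends on $C_1$ but not on $C_2$. Comparing masses again,
$$u\ge\gamma2^{-b}-K'\ge\lambda/\Lambda^2-K'\ge2\ell K'$$
for large $C_2$. Lemma 2(b) therefore cancels all negative terms of $D'$. Thus $\Phi$ is a sum of count vectors of cyclic words of length $\ell$. By its mass, there are exactly $\gamma$ of them.

*Step 6: the long cycles.* The spare walks, if kept, lie in $B_1$. Their total count vector differs from a constant vector on $B_1$ by at most $2\Lambda K$ in each entry. This follows from the left side of (9) in Case 1, and from Steps 3 and 4 in Case 3. Hence they visit each state at most
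$$\frac{(N+1)\sigma}{Q_1}+4\Lambda K\le\frac{M}{16NQ_1}+4\Lambda K$$
times.

Each state is the anchor of at least $M/(4NQ_1)-\theta j$ links of the first chain. This is the larger of the two numbers, since $M/Q_1\ge\min\{n^{C_1},\lambda/\Lambda^2\}$ when the spare class is kept. So each spare walk can be spliced into a different link of the first chain. Whether or not there are spare walks, Lemma 5 now turns the chains into words for the long cycles.

*Step 7: counting paths.* Lemma 1 gives
$$\rho(f)\le a_1+a_2+4+\lceil C_2\log n\rceil.$$
If $a_1=m$, then $b-b_1\le m\ell/2$ yields $a_1+a_2\le7m/4+1$.

Otherwise we are in Case 3. Put $x:=b_1/(m\ell)$, so that $x\le\min\{\ell,d\}/\ell$. Then $a_1\le\lceil3mx/(1+x)\rceil$, and $a_1>m$ forces $x>1/2$. Therefore
$$a_1+a_2\le m\Big(\frac{3x}{1+x}+\frac{3(1-x)}2\Big)+2\le\frac74m+2,$$
because the bracket equals $7/4$ at $x=1/2$ and decreases for $x\ge1/2$. $\square$

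### B. Optimality of the Factor 7/4

**Theorem 2.** *There is an absolute constant $C$ such that for all $m\ge1$ and $n\ge Cm$, some reversible and observable BN (1) satisfies*
$$\rho(f)\ge\Big(\frac74-C\sqrt{\frac mn}\Big)m.$$

In the example, almost all states lie on cycles of length $\ell\approx n/m$. Divisibility by three essentially limits the paths to length $2\ell/3$. A few short cycles then limit about $m$ of them to length $\ell/2$.

*Proof of Thm. 2.* Put $\tau:=n/m$, which we may assume to be large. Let $d$ be the power of two with $\sqrt\tau\le d<2\sqrt\tau$. Let $\ell$ be the least multiple of $3$ with $\ell\ge\tau+1$ and $\ell\equiv1\pmod{2d}$. Then $\ell=\tau+O(\sqrt\tau)$.

Since $\gcd(d,\ell)=1$ and $d\ell\le2^{md-2}$, some multiple $E$ of $d$ satisfies $2^{md-2}\le E\le2^{md-1}$ and $\ell\mid2^n-E$. Let $f$ have $E$ states on cycles of length $d$, and all other states on cycles of length $\ell$.

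For $p\in\{d,\ell\}$, at least $2^{mp-1}$ sequences over $S^m$ have least period $p$. We can therefore give each cycle its own primitive necklace as its output sequence. The resulting BN is observable.

Suppose that (3) is a bijection, with $R\le2m$ paths. No $L_i$ exceeds $\ell$. Otherwise $y_i(x)\ne y_i(f^\ell(x))$ would hold for $2^{n-1}>E$ states.

*Divisibility.* Put $u:=\ell/3$ and $D:=\sum_i\max\{L_i-2u,0\}$. Let $\psi(x)\in S^D$ list the bits $y_i(f^t(x))$ with $0\le t<L_i-2u$. For $v\in S^D$, the conditions
$$\psi(x)=\psi(f^u(x))=\psi(f^{2u}(x))=v$$
fix $3D$ different coordinates in (3), so they have $2^{n-3D}$ solutions. The solutions on $\ell$-cycles fall into orbits of size three under $f^u$. Hence some solution lies on a $d$-cycle. This holds for every $v$, so $2^D\le E$ and $D\le md$.

*Short cycles.* Put $g:=(\ell-1)/2$, which is a multiple of $d$. Suppose that $L_i\ge g+2$. Then each of the conditions
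$$y_i(x)\ne y_i(f^g(x)),\qquad y_i(x)\ne y_i(f^{g+1}(x))$$
has exactly $2^{n-1}$ solutions. They have equally many solutions on the $\ell$-cycles, since $g+(g+1)=\ell$. The first has none on the $d$-cycles, so neither does the second. Thus $y_i$ is constant on each $d$-cycle.

Let $R'$ be the number of paths of length at most $g+1$. A state on a $d$-cycle is determined by $d$ bits from each of these paths and one bit from each other path. Hence $dR'+R\ge md-2$, and $R'\ge m(1-4/d)$.

Adding the path lengths gives
$$n\le R'\,\frac{\ell+1}2+(R-R')\,\frac{2\ell}3+D.$$
Therefore
$$R\ge\frac{3(n-md)}{2\ell}+R'\Big(\frac14-\frac3{4\ell}\Big)\ge\Big(\frac74-O(\tau^{-1/2})\Big)m.\qquad\square$$

**Corollary 1.** *If $m/\log n\to\infty$ and $m/n\to0$, then the maximum of $\rho(f)$ over reversible and observable BNs (1) is $(7/4+o(1))m$.*

For $m=O(\log n)$ the two bounds do not match. We do not know whether the term $C\log n$ in Thm. 1 can be replaced by a constant.

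### C. Two Examples

Both restrictions in Thm. 1, reversibility and the absence of inputs, are needed. Identify $S^n$ with $[0,2^n-1]$.

**Example 1.** Let $f(x)=\lfloor x/3\rfloor$, and let two outputs encode $x\bmod3$. The output sequence lists the ternary digits of $X(0)$, so the BN is observable.

Suppose that in some coordinates an observed path has two or more nodes. Then some coordinate splits the states into two sets, each with a preimage of size $2^{n-1}$. But all states except one have zero or three preimages. So one of the two sets has a preimage whose size is divisible by three, a contradiction. Thus $\rho(f)=n$. $\square$

**Example 2.** Consider the control network
$$X(k+1)=X(k)+1+U(k)\bmod2^n,\qquad U(k)\in S,$$
with two outputs that indicate $X=0$ and $X=1$. It is reversible for each input value. Every trajectory visits $0$ or $1$ within $2^n$ steps, and the known inputs then determine $X(0)$. Hence it is observable for every control sequence, which is the notion used in [1].

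A coordinate whose update does not depend on $U$ takes equal values at $x+1$ and $x+2$ for all $x$. It would be constant, which is impossible. So in any coordinates the input is an in-neighbor of every node, and the condition of [1] requires all $n$ nodes to be measured. $\square$
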